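\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\claim}[1]{\medskip\noindent{\bf Claim #1:}}
\newcommand{\pclaim}{\smallskip\noindent{\bf Proof of claim:} }
\newcommand{\eclaim}{\hfill$\blacksquare$}

\title{Metastability of the proximal point algorithm in CAT(0) spaces: sharp rates for each counterfunction, with and without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leu\c stean and Sipo\c s computed a rate of metastability for the proximal point algorithm in totally bounded CAT(0) spaces. We characterize the counterfunctions for which total boundedness can be dropped, and find the optimal rate for each of them, up to an absolute factor in the accuracy. For spaces with a quadratic modulus of total boundedness we do the same for every counterfunction. Here the answer involves a new inequality of exponent $3/2$ for the step lengths, and it cannot be obtained by counting fluctuations. For regular moduli of faster growth we give a rate that is optimal for every counterfunction up to the power $3/2$ in the accuracy. The step sizes are arbitrary, with divergent sum.
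\end{abstract}

\section{Introduction}

Consider a convex, lower semicontinuous, proper function $f:X\to(-\infty,+\infty]$ on a complete CAT(0) space $X$, and suppose that $f$ has a minimizer $p$. Its {\it resolvents}, due in this setting to Jost \cite{Jos95}, are the maps
\[J_\gamma x={\arg\!\min}_{y\in X}\Big[f(y)+\frac1{2\gamma}d^2(x,y)\Big],\qquad\gamma>0.\]
Given step sizes $\gamma_n>0$ with $\sum_n\gamma_n=\infty$, the {\it proximal point algorithm} is the iteration $x_{n+1}=J_{\gamma_n}x_n$. It originates in the Hilbert space work of Martinet \cite{Mar70}, Rockafellar \cite{Roc76} and Br\'ezis and Lions \cite{BreLio78}. Ba\v c\'ak \cite{Bac13} proved that $(x_n)$ converges weakly to a minimizer, and strongly if $X$ is locally compact. Strong convergence fails in general, by an example of G\"uler \cite{Gul91}.

Even in compact spaces there is no uniform rate of convergence. One looks instead for a {\it rate of metastability} in the sense of Tao \cite{Tao08}: a bound $\Phi(k,g)$, for $k\in\N$ and a {\it counterfunction} $g:\N\to\N$, such that
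\begin{equation}\label{meta}
\exists N\le\Phi(k,g)\ \forall i,j\in[N,N+g(N)]\quad d(x_i,x_j)\le\frac1{k+1}.
\end{equation}
A {\it modulus of total boundedness} of $X$ is a function $\alpha:\N\to\N$ such that any set of points at mutual distances greater than $1/(k+1)$ has at most $\alpha(k)$ elements. The result we improve is the following.

\begin{theorem}[{Leu\c stean and Sipo\c s \cite[Theorem 4.1]{LS}}]\label{old}
Suppose that $X$ has modulus of total boundedness $\alpha$ and that $d(x_0,p)\le b$. Let $\theta$ be a rate of divergence of $\sum_n\gamma_n$ and $L:\N\to\N$ a nondecreasing majorant of $(\gamma_n)$. Then $(x_n)$ has an explicit rate of metastability $\Psi_{b,\theta,L,\alpha}$. With a larger explicit bound, one may also require that $f(x_m)\le\min f+1/(k+1)$ for all $m\ge N$.
\end{theorem}

The proof applies the analysis of Fej\'er monotone sequences by Kohlenbach, Leu\c stean and Nicolae \cite{KLN}. That analysis has since been extended to generalized distances \cite{Pis23}, to stochastic algorithms \cite{NPP} and to continuous time \cite{FP}. The rates obtained in this way require either total boundedness or a modulus of regularity in the sense of \cite{KLAN}. A second source of rates is a bound on the number of fluctuations (see \cite{KS}). Proximal sequences are self-contracted, as shown by Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL} in Euclidean spaces and by Ohta \cite{Oht} in CAT(0) spaces. It follows at once that \eqref{meta} holds with the bound obtained by iterating $n\mapsto n+g(n)$ at most $\alpha(k)$ times. We use this observation but do not regard it as new.

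We ask for the best bound in \eqref{meta} for each individual $g$ and each sequence of step sizes. To the intervals $[N,N+g(N)]$ with $N\le M$ we attach an integer $\nu$ and a finite sequence $u$, both defined below. Normalize $b\le1$. We prove that the best accuracy which can be guaranteed on one of these intervals is, up to absolute constants,
\begin{equation}\label{E1}
E_b=\min\Big\{b,\ \frac b{\|u\|_2}\Big\}
\end{equation}
in the class of all complete CAT(0) spaces, and
\begin{equation}\label{E2}
E_{b,A}=\min\Big\{b,\ \frac b{\|u\|_2},\ \frac{(Ab)^{1/3}}{\|u\|_{3/2}},\ \Big(\frac A\nu\Big)^{1/2}\Big\}
\end{equation}
in the class of those with modulus $\alpha(k)=A(k+1)^2$.

Formula \eqref{E1} shows exactly for which $g$ a bound survives when total boundedness is removed from Theorem~\ref{old}. For example, if $\gamma_n=1$ and $g(n)$ has order $n\exp(\log^\sigma n)$, this happens if and only if $\sigma\le1/2$. To illustrate \eqref{E2}, take $\gamma_n=b=A=1$ and $g$ linear. The rate of Theorem~\ref{old} is then doubly exponential in $k^2$, and the best possible fluctuation bound gives $\exp(\Theta(k^2))$. The optimal rate is $\exp(\Theta(k^{3/2}))$.

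The exponent $3/2$ comes from a geometric fact, Proposition~\ref{strip}: a step of length $\eta$ which brings the iterate only $\Delta$ closer to $p$ forces $X$ to contain a strip of width about $\eta$ and length about $\eta^2/\Delta$. The upper bounds are proved in Section~\ref{upper}. In Section~\ref{lower} we match them by building a space and a convex function around a prescribed sequence of step lengths. For moduli of faster than quadratic growth our answer is less precise: we give a rate for every $\alpha$ and, when $\alpha(k)/(k+1)^2$ is nondecreasing, show that it is optimal for every $g$ up to replacing $k$ by a multiple of $k^{3/2}$. We have not optimized the constants.

It remains to define $\nu$ and $u$. Put
\[t_n=\sum_{i<n}\gamma_i,\qquad w_n=\frac{\gamma_n}{t_{n+1}}\in(0,1].\]
Let $n_0=0$, and let $n_{l+1}$ be the least $n>n_l$ with $t_n\ge2t_{n_l}$. The {\it blocks} are the sets $B_l=\{n_l,\dots,n_{l+1}-1\}$, and $l(n)$ is the index of the block containing $n$. A {\it window} is an interval of integers $W=[i,j]$ with $0\le i<j$. Its {\it steps} are $i,\dots,j-1$, and it {\it meets} $B_l$ if one of its steps lies in $B_l$. We write
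\[T(W)=\sum_{i\le n<j}w_n,\qquad \osc(W)=\max_{m,n\in W}d(x_m,x_n).\]
For a finite nonempty family $\W$ of windows, $\nu$ is the largest number of members of $\W$ no two of which share a step, and
\[u_l=\max\{1/T(W)\mid W\in\W\text{ meets }B_l\},\qquad\max\emptyset=0.\]
Thus $\nu$ and $u=(u_l)$ depend only on $\W$ and $(\gamma_n)$. Finally, $\|\cdot\|_q$ is the $\ell^q$ norm and $a_+=\max\{a,0\}$.

\section{Preliminaries and first results}

The geodesic segment from $x$ to $y$ is denoted by $[x,y]$, and its point at distance $\lambda d(x,y)$ from $x$ by $(1-\lambda)x+\lambda y$. The CAT(0) condition reads
\begin{equation}\label{cat}
d^2(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y).
\end{equation}
We use three standard facts \cite[II.2.2, II.2.4, II.11.1]{BH}. The metric is jointly convex. The nearest point projection onto a complete convex set is nonexpansive. Gluing two CAT(0) spaces along isometric complete convex subsets gives a CAT(0) space, in which both are isometrically embedded as convex subsets.

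We write $\pi_H$ for the projection onto the closed ball of radius $H$ about $p$. If $d(z,p)\ge H$, then $\pi_Hz$ is the point of $[p,z]$ at distance $H$ from $p$.

Define the step lengths, the speeds and the polygonal path of $(x_n)$ by
\[s_n=d(x_n,x_{n+1}),\qquad v_n=s_n/\gamma_n,\qquad \xi(n+\lambda)=(1-\lambda)x_n+\lambda x_{n+1}\quad(0\le\lambda\le1).\]
The sequence $(f(x_n))$ is nonincreasing. Comparing $x_{n+1}$ with $(1-\lambda)x_{n+1}+\lambda z$ in the definition of the resolvent, using \eqref{cat} and letting $\lambda\to0$, we get the usual inequality
\begin{equation}\label{evi}
2\gamma_n\big(f(x_{n+1})-f(z)\big)\le d^2(x_n,z)-d^2(x_{n+1},z)-s_n^2\qquad(z\in X).
\end{equation}

The first lemma is the self-contractedness of \cite{DDDL,Oht}.

\begin{lemma}\label{sc}
The function $d(\xi(\cdot),p)$ is nonincreasing, and for each $j$ the function $d(\xi(\cdot),x_j)$ is nonincreasing up to time $j$.
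\end{lemma}
\begin{proof}
The point $x_{n+1}$ is the projection of $x_n$ onto $C=\{f\le f(x_{n+1})\}$, and hence of every point of $[x_n,x_{n+1}]$. So, for $z\in C$, the convex function $\lambda\mapsto d(\xi(n+\lambda),z)$ has its minimum at $\lambda=1$, and is therefore nonincreasing. Take $z=p$, or $z=x_j$ with $j>n$.
\end{proof}

The next lemma is a metric form of estimates known in linear spaces; compare \cite{Gul91,GY}.

\begin{lemma}\label{energy}
The sequence $(v_n)$ is nonincreasing. If $i<j$ and $f(z)\le f(x_j)$, then
\[d^2(x_i,z)\ge d^2(x_j,z)+v_{j-1}^2(t_j-t_i)^2.\]
\end{lemma}
\begin{proof}
Taking $z=x_n$ in \eqref{evi} gives $f(x_n)-f(x_{n+1})\ge s_nv_n$. Taking $z=x_{n+2}$ and using $d(x_n,x_{n+2})\le s_n+s_{n+1}$ gives $f(x_{n+1})-f(x_{n+2})\le v_ns_{n+1}$. Hence $v_{n+1}\le v_n$. Summing \eqref{evi}, we now get
\[d^2(x_i,z)-d^2(x_j,z)\ge\sum_{i\le n<j}\Big(\gamma_n^2v_n^2+2\gamma_n\sum_{n<m<j}\gamma_mv_m^2\Big)\ge v_{j-1}^2(t_j-t_i)^2.\qedhere\]
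\end{proof}

Here is the geometric fact mentioned in the introduction.

\begin{proposition}\label{strip}
Let $K\subseteq X$ be convex, $p,y\in K$, $x\in X$ and $\eta>0$. Assume that
\begin{equation}\label{gap}
d^2(x,z)\ge d^2(y,z)+\eta^2\quad\text{for all }z\in K.
\end{equation}
Put $R=d(x,p)$ and $\Delta=R-d(y,p)>0$, and let $c$ be the unit speed geodesic from $x$ to $p$. Then $\eta^2/(8\Delta)\le R/4$, and
\[\dist(c(s),K)\ge\frac\eta2\quad\text{whenever }0\le s\le\frac{\eta^2}{8\Delta}.\]
\end{proposition}
\begin{proof}
Taking $z=p$ in \eqref{gap} gives $\eta^2\le2R\Delta$, which is the first assertion. Also $\dist(x,K)\ge\eta$, which settles the case $s\le\eta/2$.

Let $\eta/2<s\le\eta^2/(8\Delta)$, and suppose that $h=d(c(s),z)<\eta/2$ for some $z\in K$. Put $a=R-s$ and $e=d(z,p)$. Since $e>R-2s>0$, there is a point $z'=(1-\lambda)z+\lambda p\in K$ with $d(z',p)=(1-\lambda)e=R-2s$. By \eqref{cat},
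\begin{align*}
d^2(c(s),z')&\le(1-\lambda)h^2+\lambda a^2-\lambda(1-\lambda)e^2\\
&=\big(a-(1-\lambda)e\big)^2+(1-\lambda)\big(h^2-(a-e)^2\big)\le s^2+h^2.
\end{align*}
Hence $d^2(x,z')\le4s^2+2h^2$. On the other hand,
\[d^2(y,z')\ge\big(d(y,p)-d(z',p)\big)^2=(2s-\Delta)^2\ge4s^2-4s\Delta.\]
Now \eqref{gap} yields $\eta^2\le2h^2+4s\Delta<\eta^2$, a contradiction.
\end{proof}

We shall often use that
\begin{equation}\label{block}
\frac12\le\sum_{n\in B_l}w_n\le2.
\end{equation}
Indeed, the sum is at least $(t_{n_{l+1}}-t_{n_l})/t_{n_{l+1}}$. Its last term is at most $1$, and the other terms, if any, add up to at most $(t_{n_{l+1}-1}-t_{n_l})/t_{n_l}<1$.

We also need the maximal theorem of Hardy and Littlewood \cite{HL}. For a nonnegative sequence $\zeta$, let $(\mathcal M^+\zeta)_l$ and $(\mathcal M^-\zeta)_l$ be the suprema of its averages over the intervals of integers that start, respectively end, at $l$. Then
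\begin{equation}\label{hl}
\|\mathcal M^\pm\zeta\|_q\le\frac q{q-1}\|\zeta\|_q\qquad(1<q<\infty).
\end{equation}

\section{Rates of metastability with and without total boundedness}\label{upper}

All our rates come from the following theorem.

\begin{theorem}\label{main}
Let $X$ be a complete CAT(0) space and $f$ a convex, lower semicontinuous, proper function with a minimizer $p$. Let $(x_n)$ be the proximal point algorithm with step sizes $(\gamma_n)$ and with $d(x_0,p)\le b$. For a finite nonempty family $\W$ of windows, put $\eps=\min_{W\in\W}\osc(W)$.
\begin{enumerate}[(i)]
\item We have $\eps\le2b$ and $\eps\|u\|_2\le288\,b$.
\item If $X$ has modulus of total boundedness $\alpha$, then for every $m\in\N$,
\[\Big\|\Big(\eps u-\frac8{m+1}\Big)_+\Big\|_{3/2}\le1600\Big(b\max\Big\{b^2,\frac{\alpha(m)}{(m+1)^2}\Big\}\Big)^{1/3}.\]
\item If $X$ has modulus $\alpha$ and $\nu\ge\alpha(k)$, then $\eps\le1/(k+1)$.
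\end{enumerate}
\end{theorem}
\begin{proof}
Put $y_l=x_{n_l}$ and
\[K_l=\{f\le f(y_l)\},\qquad\Delta_l=d(y_l,p)-d(y_{l+1},p),\qquad\eta_l=v_{n_{l+1}-1}(t_{n_{l+1}}-t_{n_l}).\]
The sets $K_l$ are convex, decrease with $l$ and contain $p$. By Lemma~\ref{energy}, \eqref{gap} holds for $x=y_l$, $y=y_{l+1}$, $K=K_{l+1}$ and $\eta=\eta_l$. Taking $z=p$ and summing, we obtain
\begin{equation}\label{sums}
\|\eta\|_2\le b,\qquad\sum_l\Delta_l\le b.
\end{equation}
For $\delta\ge0$, let $\eta^\delta_l=\eta_l$ if $\eta_l>2\delta$, and $\eta^\delta_l=0$ otherwise.

\claim{1} For $\delta\ge0$ and $q\in\{3/2,2\}$, we have $\|(\eps u-8\delta)_+\|_q\le288\|\eta^\delta\|_q$.

\pclaim Note that $s_n/w_n=v_nt_{n+1}$. If $n$ is the last element of $B_l$, this is at most $2\eta_l$. If $n$ is any other element of $B_l$, then $l\ge1$ and $v_nt_{n+1}\le2v_{n_l-1}t_{n_l}\le4\eta_{l-1}$. Thus, with $\eta^\delta_{-1}=0$,
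\begin{equation}\label{steps}
s_n\le w_n(8\delta+\zeta_{l(n)}),\qquad\text{where }\zeta_l=4\max\{\eta^\delta_{l-1},\eta^\delta_l\}.
\end{equation}
Let $W\in\W$ and $T=T(W)$, and let $I$ be the interval of indices of the blocks met by $W$. By \eqref{block} and \eqref{steps},
\[\eps\le8\delta T+\min\{T,2\}\sum_{l\in I}\zeta_l.\]
Also $T\ge(|I|-2)/2$, so that $\min\{1,2/T\}\le6/|I|$. Therefore, for every $l\in I$,
\[\frac\eps T-8\delta\le\frac6{|I|}\sum_{l'\in I}\zeta_{l'}\le6(\mathcal M^+\zeta+\mathcal M^-\zeta)_l.\]
It follows that $(\eps u-8\delta)_+\le6(\mathcal M^+\zeta+\mathcal M^-\zeta)$. Now apply \eqref{hl} and $\|\zeta\|_q\le8\|\eta^\delta\|_q$.\eclaim

\medskip
Part (i) follows from Lemma~\ref{sc}, \eqref{sums} and Claim 1 with $\delta=0$. From now on $X$ has modulus $\alpha$, and $\delta=1/(m+1)$.

\claim{2} Let $G=\{l\mid\eta_l>2\delta,\ \Delta_l\le\eta_l/4\}$. Then
\[\sum_{l\in G}\frac{\eta_l^3}{\Delta_l}\le64\,\delta^2\alpha(m).\]

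\pclaim Fix $l\in G$, and put $R=d(y_l,p)$ and $\rho=\eta_l^2/(8\Delta_l)$. Then $2\Delta_l\le\rho\le R/4$. Let $R-\rho\le H\le R-\Delta_l$. The part of $\xi$ from $y_l$ to $y_{l+1}$ lies in $K_l$ and, by Lemma~\ref{sc}, stays at distance at least $H$ from $p$. Its image under $\pi_H$ is thus a path in $K_l$, all of whose points are at distance $H$ from $p$. By Proposition~\ref{strip}, this path starts at distance at least $\eta_l/2$ from $K_{l+1}$. It ends on $[p,y_{l+1}]\subseteq K_{l+1}$. So, whenever $0\le h\le\eta_l/2$, there is a point $z\in K_l$ with
\[d(z,p)=H,\qquad\dist(z,K_{l+1})=h.\]

A closed real interval of length $a>0$ contains $\lceil a/\delta\rceil$ numbers more than $\delta$ apart, one of which is its left endpoint. We can therefore choose at least $\rho/(2\delta)$ such values of $H$. We can also choose $\lceil\eta_l/(2\delta)\rceil-1\ge\eta_l/(4\delta)$ such values of $h$, all greater than $\delta$. Since $d(\cdot,p)$ and $\dist(\cdot,K_{l+1})$ are $1$-Lipschitz, we get at least $\eta_l^3/(64\Delta_l\delta^2)$ points of $K_l$ that are more than $\delta$ apart.

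These points are also at distance greater than $\delta$ from $K_{l+1}$, which contains the points chosen for all larger elements of $G$. Hence the total number of points, over all $l\in G$, is at most $\alpha(m)$.\eclaim

\claim{3} $\displaystyle\sum_l(\eta_l^\delta)^{3/2}\le12\big(b\max\{b^2,\delta^2\alpha(m)\}\big)^{1/2}$.

\pclaim By \eqref{sums}, the indices with $\eta_l<4\Delta_l$ contribute at most $4b^{3/2}$. By the Cauchy--Schwarz inequality and Claim 2, those in $G$ contribute at most
\[\Big(\sum_{l\in G}\Delta_l\Big)^{1/2}\Big(\sum_{l\in G}\eta_l^3/\Delta_l\Big)^{1/2}\le8\big(b\,\delta^2\alpha(m)\big)^{1/2}.\]
All other terms vanish.\eclaim

\medskip
Part (ii) follows from Claims 1 and 3, as $288\cdot12^{2/3}<1600$.

For (iii), suppose that $\eps>1/(k+1)$. There are indices $i_1<j_1\le i_2<\dots\le i_\nu<j_\nu$ with $d(x_{i_r},x_{j_r})\ge\eps$ for each $r$. By Lemma~\ref{sc}, $d(x_n,x_{j_r})\ge\eps$ for all $n\le i_r$. So the $\nu+1$ points $x_{i_1},x_{j_1},x_{j_2},\dots,x_{j_\nu}$ are at least $\eps$ apart, and $\nu<\alpha(k)$.
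\end{proof}

In the rest of the paper, $0<b\le1$ and $A$ is a positive integer. One can always achieve $b\le1$ by dividing $d$ by a constant and $f$ by its square, which does not change $(x_n)$.

If $\alpha(k)=A(k+1)^2$, we may let $m\to\infty$ in Claim 3. Together with \eqref{block} and \eqref{steps}, this gives the inequality announced in the abstract:
\[\sum_{n=0}^\infty\Big(\frac{\gamma_0+\dots+\gamma_n}{\gamma_n}\Big)^{1/2}d(x_n,x_{n+1})^{3/2}\le384\sqrt{Ab}.\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Rate & Least $M$ such that $g(M)=0$, or such that\\
& the family $\{[N,N+g(N)]\mid N\le M\}$ satisfies\\
\hline
$\Phi_b(k,g)$ & $288\,E_b\le1/(k+1)$\\
$\Gamma_{b,A}(k,g)$ & $1600\,E_{b,A}\le1/(k+1)$\\
$\Lambda_{b,\alpha}(k,g)$ & $288\,E_b\le1/(k+1)$ or $\nu\ge\alpha(k)$\\
\hline
\end{tabular}
\caption{The rates, with $E_b$ and $E_{b,A}$ given by \eqref{E1} and \eqref{E2}. The value is $\infty$ if there is no such $M$.}\label{table}
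\end{table}

\begin{corollary}\label{rates}
Under the hypotheses of Theorem~\ref{main}, and with the notation of Table~\ref{table}:
\begin{enumerate}[(i)]
\item \eqref{meta} holds with the bound $\Phi_b(k,g)$ whenever this is finite, with no compactness assumption;
\item if $X$ has modulus $A(k+1)^2$, then $\Gamma_{b,A}$ is a rate of metastability;
\item if $X$ has modulus $\alpha$, then $\Lambda_{b,\alpha}$ is a rate of metastability.
\end{enumerate}
\end{corollary}
\begin{proof}
A zero of $g$ is a witness for \eqref{meta}. If $g$ has no zeros, then $\nu\to\infty$ as $M\to\infty$. Hence $\Gamma_{b,A}$ and $\Lambda_{b,\alpha}$ are always finite. Parts (i) and (iii) are now immediate from Theorem~\ref{main}.

For (ii) we need $\eps\le1600E_{b,A}$. Letting $m\to\infty$ in Theorem~\ref{main}(ii) gives $\eps\|u\|_{3/2}\le1600(Ab)^{1/3}$. If $\nu\ge A$, then Theorem~\ref{main}(iii) with $k+1=\lfloor\sqrt{\nu/A}\rfloor$ gives $\eps\le2\sqrt{A/\nu}$. If $\nu<A$, the same bound follows from $\eps\le2$. Theorem~\ref{main}(i) covers the other two terms of \eqref{E2}.
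\end{proof}

The last assertion of Theorem~\ref{old} is improved in the same way. By \cite[Proposition 2.3]{LS}, we have $f(x_m)\le\min f+1/(k+1)$ for all $m\ge\beta$, where
\[\beta=1+\max\{\theta(i)\mid i\le\lceil b^2(k+1)/2\rceil\}.\]
So it is enough to restrict $N$ and $M$ in Table~\ref{table} to values at least $\beta$.

\section{Optimality of the rates}\label{lower}

We first realize a prescribed sequence of speeds. Siegel and Wojtowytsch \cite{SW} study a related question, the possible decay of $f$ along gradient flows in Hilbert spaces. Here we must also control the distances between iterates and the size of the space.

\begin{proposition}\label{build}
Let $v_0\ge\dots\ge v_{Q-1}>0$, let $v_n=0$ for $n\ge Q$, and put $s_n=\gamma_nv_n$. Let $0<\rho_*\le\rho_n\le r$ for $n<Q$. Then there are a compact CAT(0) space $X$, a Lipschitz convex function on $X$ with a minimizer $p$, and a proximal point sequence $(x_n)$ with step sizes $(\gamma_n)$, such that:
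\begin{enumerate}[(i)]
\item $R:=d(x_0,p)\le r+\sum_{n<Q}s_n^2/(w_n\rho_n)$;
\item $d(x_i,x_j)\ge\min\big\{\rho_*/2,\ \frac13\sum_{i\le n<j}s_n\big\}$ for all $i<j$;
\item for every $\delta>0$, any set of points more than $\delta$ apart has cardinality at most
\[\max\Big\{1,\ \delta^{-2}\Big(14R^2+25\sum_{n<Q}s_n(\rho_n+s_n-\delta/5)_+\Big)\Big\}.\]
\end{enumerate}
\end{proposition}
\begin{proof}
We construct compact CAT(0) spaces $X_Q\subseteq\dots\subseteq X_0=X$ by downward induction, extending a convex function $f\ge0$ at each stage. At stage $n$, the function $f$ is $v_n$-Lipschitz on $X_n$, and we have a point $x_n\in X_n$ with $d(x_n,p)\ge r$ and a number $0\le\kappa_n\le v_n$ such that
\begin{equation}\label{slope}
f(z)\ge f(x_n)-\kappa_nd(x_n,z)\quad\text{for all }z\in[x_n,p].
\end{equation}
We start with a segment $X_Q=[x_Q,p]$ of length $r$, with $f=0$ and $\kappa_Q=0$.

Given stage $n+1$, let $o_n$ be the point of $[x_{n+1},p]$ at distance $\rho_n$ from $x_{n+1}$. Choose $0\le\omega\le\pi/2$ with $\cos\omega=\kappa_{n+1}/v_n$. Let $D_n$ be the solid Euclidean triangle, possibly degenerate, with vertices
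\[(0,0),\qquad\rho_n(-\cos\omega,\sin\omega),\qquad x_n:=(s_n,0).\]
We obtain $X_n$ by gluing $D_n$ to $X_{n+1}$ along $[x_{n+1},o_n]$, the first two vertices being identified with $x_{n+1}$ and $o_n$. Every path from $D_n$ to $X_{n+1}$ meets $[x_{n+1},o_n]$, and so
\begin{equation}\label{merge}
[z,p]=[z,o_n]\cup[o_n,p]\quad\text{for all }z\in D_n.
\end{equation}
The angle of $D_n$ at $x_{n+1}$ is at least $\pi/2$. Hence $a_n:=d(x_n,o_n)\ge\rho_n$, and
\[d(x_n,p)-d(x_{n+1},p)=a_n-\rho_n\ge0.\]

Extend $f$ to $X_n$ by McShane's formula
\begin{equation}\label{ext}
f(z)=\min_{y\in X_{n+1}}\big[f(y)+v_nd(z,y)\big].
\end{equation}
This is a $v_n$-Lipschitz extension because $v_n\ge v_{n+1}$, and it is convex because $d$ is jointly convex. For $z\in D_n$ the minimum is attained on $[x_{n+1},o_n]$.

Consider on $D_n$ the $v_n$-Lipschitz affine function $\ell(z_1,z_2)=f(x_{n+1})+v_nz_1$. By \eqref{slope} at stage $n+1$, we have $\ell\le f$ on $[x_{n+1},o_n]$, and hence on all of $D_n$. Taking $y=x_{n+1}$ in \eqref{ext}, we conclude that
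\begin{equation}\label{value}
f(x_n)=\ell(x_n)=f(x_{n+1})+v_ns_n.
\end{equation}
Let $\kappa_n=(v_ns_n+\kappa_{n+1}\rho_n)/a_n$. This is the rate at which $\ell$ decreases along $[x_n,o_n]$, so $\kappa_n/v_n$ is the cosine of the angle of $D_n$ at $x_n$. Inequality \eqref{slope} holds on $[x_n,o_n]$, and by convexity on $[x_n,p]$. This completes the induction. For $n>Q$, put $x_n=x_Q$.

\claim{1} $x_{n+1}=J_{\gamma_n}x_n$ for every $n$.

\pclaim Since $f(p)=f(x_Q)=0=\min f$, we may assume that $n<Q$. The inequality $f(z)\ge f(x_n)-v_nd(x_n,z)$ holds on $X_n$. For $m<n$ it passes from $X_{m+1}$ to $X_m$, by \eqref{ext} and $v_m\ge v_n$. Hence
\[f(z)+\frac1{2\gamma_n}d^2(x_n,z)\ge f(x_n)-\frac{\gamma_nv_n^2}2\quad\text{for all }z\in X.\]
By \eqref{value}, equality holds at $z=x_{n+1}$.\eclaim

\claim{2} Assertion (i) holds.

\pclaim Projecting the other two sides of $D_n$ onto $[x_n,o_n]$ gives $a_n\le\rho_n+s_n\kappa_n/v_n=\rho_n+\gamma_n\kappa_n$. Also $\kappa_n\le\kappa_{n+1}+v_ns_n/\rho_n$. Therefore
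\[R-r\le\sum_{n<Q}\gamma_n\sum_{n\le m<Q}\frac{v_ms_m}{\rho_m}=\sum_{m<Q}\frac{t_{m+1}v_ms_m}{\rho_m},\]
and $t_{m+1}v_m=s_m/w_m$.\eclaim

\claim{3} Assertion (ii) holds.

\pclaim We may assume that $j\le Q$ and that $h:=d(x_i,x_j)<\rho_*/2$. If $n\ge i$ and $z\in[x_i,x_j]\cap[x_n,p]$, then
\[d(x_n,z)=d(x_n,p)-d(z,p)\le d(x_i,p)-d(z,p)\le h.\]
Starting with $z_i=x_i$, we choose successive points $z_n$ of $[x_i,x_j]$ with $z_n\in[x_n,p]$. Given $z_n$ with $n<j$, the last inequality shows that $z_n\in[x_n,o_n]\subseteq D_n$. Since $x_j\in X_{n+1}$, the segment $[z_n,x_j]$ meets $[x_{n+1},o_n]$, and we let $z_{n+1}$ be a common point.

We have $d(z_n,o_n)\ge a_n/2$ and $d(z_{n+1},o_n)\ge\rho_n/2$. If $\varphi$ is the angle of $D_n$ at $o_n$, the law of cosines gives
\[4d^2(z_n,z_{n+1})\ge4a_n\rho_n\sin^2(\varphi/2)=s_n^2-(a_n-\rho_n)^2.\]
Thus $s_n\le2d(z_n,z_{n+1})+d(x_n,p)-d(x_{n+1},p)$. Summing yields $\sum_{i\le n<j}s_n\le3h$.\eclaim

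\claim{4} Assertion (iii) holds.

\pclaim By \eqref{merge}, $X$ is the union of the segments $[p,\xi(t)]$, $0\le t\le Q$. Its diameter is therefore at most $2R$, and we may assume that $\delta<2R$. Put $h=\delta/5$. For $0\le H\le R-h$, let $P_H$ be the path $t\mapsto\pi_H\xi(t)$, restricted to the interval on which $d(\xi(t),p)\ge H+h$.

The $n$-th step contributes at most $s_n$ to the length of $P_H$. By \eqref{merge}, it contributes nothing unless $d(o_n,p)<H\le d(x_n,p)-h$. Hence the integral over $H$ of the length of $P_H$ is at most
\[\Sigma=\sum_{n<Q}s_n(\rho_n+s_n-h)_+.\]
Choose $0\le H_0<h$ so that the paths $P_H$ with $H\in H_0+h\N$ have total length at most $\Sigma/h$. There are at most $R/h$ of these paths, so they can be cut into at most $R/h+\Sigma/h^2$ arcs of length at most $h$.

If $d(z,p)\ge2h$, pick $H\in H_0+h\N$ with $h\le d(z,p)-H<2h$. Then $\pi_Hz$ lies on $P_H$ and is within $2h$ of $z$. Thus $X$ is covered by the $2h$-neighbourhoods of $p$ and of the arcs. These sets have diameter at most $\delta$, and their number is at most $1+5R/\delta+25\Sigma/\delta^2\le(14R^2+25\Sigma)/\delta^2$.\eclaim
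\end{proof}

We can now show that Theorem~\ref{main} is sharp for every family of windows.

\begin{theorem}\label{sharp}
Fix $(\gamma_n)$, a number $0<b\le1$ and a finite nonempty family $\W$ of windows. In each of the cases below there are a compact CAT(0) space $X$, a Lipschitz convex function with a minimizer $p$, and a proximal point sequence with step sizes $(\gamma_n)$ and $d(x_0,p)\le b$, having the stated properties for all $W\in\W$.
\begin{enumerate}[(i)]
\item $\osc(W)\ge E_b/3000$.
\item $X$ has modulus $A(k+1)^2$, and $\osc(W)\ge E_{b,A}/3000$.
\item Suppose that $\alpha:\N\to\N$ is such that $\alpha(m)/(m+1)^2$ is positive and nondecreasing, and that $k$ satisfies
\[b(k+1)\ge1,\qquad\|u\|_2<288\,b(k+1),\qquad\nu<\alpha(k).\]
Then $X$ has modulus $\alpha$, and $\osc(W)\ge10^{-6}b^{-1/2}(k+1)^{-3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin by choosing the speeds.

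\claim{1} There is a sequence $e$ with $0\le e\le u$ and $\|e\|_1\le8\nu+\|u\|_2^2$ such that
\begin{equation}\label{cover}
\sum_{i\le n<j}w_ne_{l(n)}\ge1\quad\text{for all }[i,j]\in\W.
\end{equation}

\pclaim The sequence $u$ satisfies \eqref{cover}. Among the solutions of \eqref{cover} with $0\le e\le u$, choose one with least $\|e\|_1$. Every block with $e_l>0$ is then met by a window for which \eqref{cover} is an equality. Take a minimal family of such windows that meets all these blocks. Order the corresponding intervals of block indices by their left endpoints. By minimality, those in even position are pairwise disjoint, and so are those in odd position. Hence the family has at most $2\nu$ members.

For each member, the sum of $e_l$ over the blocks it meets, other than the first and the last, is at most $2$ by \eqref{block}. There are at most $4\nu$ first or last blocks in all, and for each of them $e_l\le u_l\le1+u_l^2$.\eclaim

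\claim{2} For every $\lambda>0$ there is a nonincreasing, finitely supported sequence $(v_n)$ with the following properties. Put $s_n=\gamma_nv_n$ and $S_q=\sum_nw_n(s_n/w_n)^q$. Then $\sum_{i\le n<j}s_n\ge\lambda$ for all $[i,j]\in\W$, and
\[S_1\le8\lambda(8\nu+\|u\|_2^2),\qquad S_{3/2}\le16(\lambda\|u\|_{3/2})^{3/2},\qquad\sum_ns_n^2\le S_2\le32(\lambda\|u\|_2)^2.\]

\pclaim Put $v_n=\lambda\max_{m\ge n}e_{l(m)}/t_{m+1}$. Then $s_n\ge\lambda w_ne_{l(n)}$, and \eqref{cover} gives the first assertion. For $m\ge n$ we have $t_{m+1}\ge2^{l(m)-l(n)-1}t_{n+1}$, and so
\[s_n/w_n=v_nt_{n+1}\le\lambda\sum_{i\ge0}2^{1-i}e_{l(n)+i}.\]
By \eqref{block} and Minkowski's inequality, $S_q\le2(4\lambda\|e\|_q)^q$ for $q\ge1$. The bounds follow from Claim 1 and $w_n\le1$.\eclaim

\medskip
Let $c=10^{-3}$. We apply Proposition~\ref{build} to these speeds, with $\rho_*=\lambda$. Its part (ii) gives $\osc(W)\ge\lambda/3$ for all $W\in\W$. It remains to choose $\lambda$, $r$ and $\rho_n$, and to check the bound on $R$ and the modulus.

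For (ii), take $\lambda=cE_{b,A}$, $r=cb$, $\mu=\sqrt{A/b}$ and
\[\rho_n=\max\Big\{\lambda,\ \min\big\{cb,\ \mu\sqrt{s_n/w_n}\big\}\Big\}.\]
By \eqref{E2}, Claim 2 and $b^2\le A$,
\[\lambda S_1\le72c^2A,\qquad S_{3/2}\le16c^{3/2}\sqrt{Ab},\qquad S_2\le32c^2b^2.\]
Consequently,
\begin{align*}
R&\le cb+\frac{S_2}{cb}+\frac{S_{3/2}}\mu\le49cb,\\
\sum_{n<Q}s_n(\rho_n+s_n)&\le\lambda S_1+\mu S_{3/2}+S_2\le(104c^2+16c^{3/2})A.
\end{align*}
So $R\le b$, and the bound in Proposition~\ref{build}(iii) is at most $\max\{1,A/\delta^2\}$. This proves (ii). Part (i) follows, because $E_{b,A}=E_b$ for large $A$.

For (iii), put $\delta_0=1/(k+1)\le b$, and take
\[\rho_n=r=c\delta_0,\qquad\lambda=\frac c{288}\,\delta_0^{3/2}b^{-1/2}\le\frac{c\delta_0}{288}.\]
Then $\lambda/3\ge10^{-6}b^{-1/2}\delta_0^{3/2}$ and $S_2\le32c^2\delta_0b$, so $R\le33cb$. Since $\alpha(k)\ge(k+1)^2$, we have $\|u\|_2^2\le288^2\alpha(k)$, and hence $rS_1\le2305c^2\delta_0^2\alpha(k)$.

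Let $\delta=1/(m+1)$. If $m<k$, then $r<\delta/5$, and the sum in Proposition~\ref{build}(iii) is at most $S_2$. If $m\ge k$, that sum is at most $S_2+rS_1$, and $\delta_0^2\alpha(k)\le\delta^2\alpha(m)$. In both cases $\delta^2\alpha(m)\ge1$. As
\[\big(14\cdot33^2+25(32+2305)\big)c^2<1,\]
the bound in Proposition~\ref{build}(iii) is at most $\alpha(m)$.
\end{proof}

\begin{corollary}\label{optimal}
Fix $(\gamma_n)$, $0<b\le1$, $k\in\N$ and $g:\N\to\N$. Let $M\in\N$ be a bound for $N$ in \eqref{meta} at $(k',g)$, valid for all proximal point sequences with these step sizes and with $d(x_0,p)\le b$ in a given class of complete CAT(0) spaces.
\begin{enumerate}[(i)]
\item For the class of all spaces, or of all compact spaces, $M\ge\Phi_b(k,g)$ if $k'\ge10^6(k+1)$.
\item For the class of spaces with modulus $m\mapsto A(m+1)^2$, $M\ge\Gamma_{b,A}(k,g)$ if $k'\ge5\cdot10^6(k+1)$.
\item For the class of spaces with modulus $\alpha$, where $\alpha(m)/(m+1)^2$ is positive and nondecreasing, $M\ge\Lambda_{b,\alpha}(k,g)$ if $b(k+1)\ge1$ and $k'\ge10^6b^{1/2}(k+1)^{3/2}$.
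\end{enumerate}
In particular, let $g$ have no zeros. A bound in \eqref{meta} that is independent of the space exists for every $k$ if and only if $\|u\|_2$, computed for the family $\{[N,N+g(N)]\mid N\le M\}$, tends to infinity with $M$.
\end{corollary}
\begin{proof}
Suppose that $M$ is smaller than the rate in question. Then $g(N)>0$ for all $N\le M$, and the family $\{[N,N+g(N)]\mid N\le M\}$ fails the corresponding condition in Table~\ref{table}. Theorem~\ref{sharp} provides a sequence in the class whose oscillation exceeds $1/(k'+1)$ on each of these windows, a contradiction. The last assertion follows from (i) and Corollary~\ref{rates}(i), since $u$ increases with $M$.
\end{proof}

We conclude with the examples from the introduction. Let $\gamma_n=b=1$, fix $A$ and $0\le\sigma<1$, and put
\[g(n)=\big\lceil(n+1)\exp(\log^\sigma(n+2))\big\rceil.\]
The constants implicit in $\asymp$ may now depend on $A$ and $\sigma$. We have $w_n=1/(n+1)$, and $n_l=2^{l-1}$ for $l\ge1$. A window $W=[N,N+g(N)]$ with $N\in B_l$ has $T(W)\asymp(l+1)^\sigma$ and meets at most $2T(W)+2$ blocks. Hence, for the windows with $N\le M$, the support of $u$ is an initial interval of length $\asymp\log M$, on which $u_l\asymp(l+1)^{-\sigma}$.

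The sum of $w_n(l(n)+1)^{-\sigma}$ over the steps of any of these windows is $\asymp1$, and consecutive windows starting from $0$ cover $[0,M]$. Therefore
\[\nu\asymp(\log M)^{1-\sigma},\qquad\|u\|_q^q\asymp\sum_{l\le\log M}(l+1)^{-q\sigma}.\]
It follows that $\Phi_1(k,g)$ is finite for all $k$ exactly when $\sigma\le1/2$. As $k\to\infty$,
\begin{align*}
\log\Phi_1(k,g)&\asymp k^{2/(1-2\sigma)}\quad(\sigma<1/2),&\log\log\Phi_1(k,g)&\asymp k^2\quad(\sigma=1/2),\\
\log\Gamma_{1,A}(k,g)&\asymp k^{3/(2-3\sigma)}\quad(\sigma\le1/3),&\log\Gamma_{1,A}(k,g)&\asymp k^{2/(1-\sigma)}\quad(\sigma\ge1/3).
\end{align*}
By Corollary~\ref{optimal}, all these orders are optimal. For $\sigma=0$ the counterfunction is linear, and we obtain the rate $\exp(\Theta(k^{3/2}))$.

No fluctuation bound gives this rate. Indeed, for $\nu$ consecutive windows with $T(W)$ sufficiently large, $\|u\|_2$ and $\|u\|_{3/2}$ are as small as we please. By Theorem~\ref{sharp}(ii), a sequence in this class can thus have a number of $1/(k+1)$-fluctuations of order $k^2$. Iterating $n\mapsto n+g(n)$ that many times gives $\exp(\Theta(k^2))$.

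\begin{thebibliography}{99}

\bibitem{Jos95}
J. Jost, Convex functionals and generalized harmonic maps into spaces of non positive curvature, Comment. Math. Helv. 70 (1995), 659--673.

\bibitem{Mar70}
B. Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, Rev. Fran\c caise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.

\bibitem{Roc76}
R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{BreLio78}
H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes, Israel J. Math. 29 (1978), 329--345.

\bibitem{Bac13}
M. Ba\v c\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.

\bibitem{Gul91}
O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{Tao08}
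T. Tao, Norm convergence of multiple ergodic averages for commuting transformations, Ergodic Theory Dynam. Systems 28 (2008), 657--688.

\bibitem{LS}
L. Leu\c stean, A. Sipo\c s, Effective strong convergence of the proximal point algorithm in CAT(0) spaces, arXiv:1801.02179, 2018.

\bibitem{KLN}
U. Kohlenbach, L. Leu\c stean, A. Nicolae, Quantitative results on Fej\'er monotone sequences, Commun. Contemp. Math. 20 (2018), 1750015.

\bibitem{Pis23}
N. Pischke, Generalized Fej\'er monotone sequences and their finitary content, arXiv:2312.01852, 2023.

\bibitem{NPP}
M. Neri, N. Pischke, T. Powell, Generalized fluctuation bounds for stochastic algorithms in the presence of compactness, arXiv:2602.22741, 2026.

\bibitem{FP}
A. Freund, N. Pischke, Effective rates for continuous-time quasi-Fej\'er monotone dynamical systems, arXiv:2603.23708, 2026.

\bibitem{KLAN}
U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, Moduli of regularity and rates of convergence for Fej\'er monotone sequences, Israel J. Math. 232 (2019), 261--297.

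\bibitem{KS}
U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266--304.

\bibitem{DDDL}
A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{Oht}
S. Ohta, Self-contracted curves in CAT(0)-spaces and their rectifiability, arXiv:1711.09284, 2017.

\bibitem{BH}
M. R. Bridson, A. Haefliger, {\it Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{GY}
G. Gu, J. Yang, Tight convergence rate in subgradient norm of the proximal point algorithm, arXiv:2301.03175, 2023.

\bibitem{HL}
G. H. Hardy, J. E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math. 54 (1930), 81--116.

\bibitem{SW}
J. W. Siegel, S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610, 2023.

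\end{thebibliography}
\end{document}
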